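\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,booktabs,amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Gr}{\mathbb G}
\newcommand{\Pcal}{\mathcal P}
\newcommand{\Kcal}{\mathcal K}
\newcommand{\Xcal}{\mathcal X}
\newcommand{\Gcal}{\mathcal G}
\newcommand{\Enc}{\mathcal E}
\newcommand{\Dec}{\mathcal D}
\newcommand{\Av}{\mathsf M}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\rep}{\operatorname{rep}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dv}{\operatorname{div}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{From Stochastic Processes to Vectors and Back:\\ Stable Neural Approximation of Measure-Valued Maps}
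\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural models of maps between laws of stochastic processes pass through a Euclidean latent vector. Universal approximation shows that this passage can be accurate in the 2-Wasserstein metric, but not how much it must amplify errors. We study the least product $K(\eps)$ of the Lipschitz constants of an encoder and a decoder that reconstruct, within $\eps$, every law with a given path regularity. For paths of Sobolev order $\alpha\le1/2$, the range of Brownian motion, we prove that $K(\eps)=\eps^{-1/(2\alpha)}$ up to logarithms. Square roots of mean-pooled features attain this rate, whereas every purely mean-pooled code loses $\exp(c\,\eps^{-1/\alpha})$. For general ellipsoids of paths, $K(\eps)$ is polynomial if and only if the semi-axes decay at least like a power, and $K(\eps)=\eps^{-o(1)}$ if and only if they decay faster than every power. The last result combines a Hilbert embedding of $W_2$ whose distortion is polynomial in the dimension with an approximate Kirszbraun theorem for measure-valued maps. As a consequence, Lipschitz operators between laws of smooth processes are approximated by ordinary ReLU networks between fixed encoders and decoders, with only a subpolynomial loss of stability.
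\end{abstract}

\section{Introduction}

\paragraph{Motivation and problem setup.}
In uncertainty propagation and ensemble forecasting, the input and the prediction are probability laws, often on a Hilbert space $\Xcal$ of paths. A neural model encodes the input law as a vector, transforms that vector, and decodes the result. A trained network never returns exactly the intended vector, so the representation is useful only if it tolerates errors. We therefore look for maps
\[
\Enc:\Pcal_2(\Xcal)\to\R^m,\qquad \Dec:\R^m\to\Pcal_2(\Xcal),\qquad
\sup_{\mu\in\Kcal}W_2(\Dec\Enc\mu,\mu)\le\eps,
\]
for which $\Lip(\Enc)\Lip(\Dec)$ is small. For deterministic paths, orthogonal projection makes this product equal to one. We ask how large it must be for laws of paths.

\paragraph{Related work and the theoretical gap.}
\citet{wang} prove that continuous operators on $W_2$-compact families of finite-dimensional or Hilbert-space laws are uniformly approximable. Their model uses pooled features, as in DeepSets \citep{zaheer}, and softmax weights on fixed atoms. Their sampling bound involves the modulus of continuity of the realized network, which the construction does not control. \citet{vladarean} build encoders with stable decoders for laws on the line and for elliptical laws. Lipschitz encoder--decoder pairs in Banach spaces were studied by \citet{cohen}, whose viewpoint we adopt.

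The geometry of $W_2$ makes the general problem difficult. Over a finite metric space, $W_1$ embeds into $\ell_1$ with logarithmic distortion \citep{charikar,indyk,frt}. In contrast, $\Pcal_2(\R^3)$ has no uniform or coarse embedding into Hilbert space \citep{ann}. Classical embeddings are bi-H\"older under moment bounds \citep{letrouit}, linearized optimal transport is only $1/3$-H\"older \citep{openai}, and sorted projections of point clouds have polynomial distortion \citep{dym}. These positive results are finite-dimensional and do not provide a Lipschitz decoder on the whole latent space. We know of no earlier stability rate for laws of stochastic processes.

\paragraph{Our theory.}
Theorem~\ref{thm:process} relates stability to the number $d(\eps)$ of path coordinates that matter at accuracy $\eps$. Every representation loses at least $\sqrt{d(\eps)}$, and a pooled code loses $e^{c\,d(\eps)}$, up to constants in $\eps$. An explicit construction matches the first bound for rough paths. It loses at least a factor $1/\eps$ in our bound however smooth the paths are, so smooth paths need a different method. Theorem~\ref{thm:finite} lowers that factor to any power $\eps^{-\delta}$ at a cost polynomial in the dimension. The dimension grows as $\eps\to0$, so this polynomial dependence is what allows the passage to path space.

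\paragraph{Contributions.}
\begin{itemize}
\item We determine the optimal stability exponent for laws of paths of Sobolev order at most $1/2$, and separate it exponentially from pooled codes.
\item We characterize the ellipsoids of paths whose laws admit polynomially, or subpolynomially, stable representations.
\item We prove a Lipschitz extension theorem for $W_2$-valued maps, with error $\eps$ and loss $\sqrt{d\log(d/\eps)}$, independent of the latent dimension.
\item We deduce universal approximation with a Lipschitz bound on every stage.
\end{itemize}

\section{Stable Approximation Theory for Operators between Probability Laws}

We treat finite-dimensional laws first, then Hilbert-space laws, then operators. Complete proofs are in Appendix~\ref{app:proofs}.

\subsection{Problem setup and assumptions}

An \emph{$\eps$-autoencoder} for $\Kcal$ is a pair of Lipschitz maps $(\Enc,\Dec)$ as in the introduction. The latent dimension $m$ is finite but unrestricted, and $\R^m$ has the Euclidean norm. The \emph{stability constant} is $\Lip(\Enc)\Lip(\Dec)$. The code is \emph{pooled} if $\Enc\mu=\int f\,d\mu$ for some $f:\Xcal\to\R^m$. The constants $c,C>0$ are absolute unless they carry a subscript.

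Fix an orthonormal basis of $\Xcal$ and positive numbers $1\ge\sigma_1\ge\sigma_2\ge\cdots\to0$. Put
\[
\|x\|_\sigma^2=\sum_j\frac{x_j^2}{\sigma_j^2},\qquad
\Kcal_\sigma=\Big\{\mu:\int e^{\|x\|_\sigma}d\mu\le3\Big\},\qquad
d(\eps)=\#\{j:\sigma_j>\eps\}.
\]
The family $\Kcal_\sigma$ contains every law on the ellipsoid $\|x\|_\sigma\le1$ and allows Gaussian tails. The choice $\sigma_j=j^{-\alpha}$ describes paths of Sobolev order $\alpha$ on an interval. Let $K(\eps)$ be the infimum of the stability constants of $\eps$-autoencoders for $\Kcal_\sigma$, and let $K_{\rm pool}(\eps)$ be the infimum over pooled codes.

\subsection{Stable representation of finite-dimensional laws}

\begin{theorem}[Stability polynomial in the dimension]\label{thm:finite}
For all $d\ge1$ and $\eps,\delta\in(0,1/2]$, the family $\Pcal([0,1]^d)$ has an $\eps$-autoencoder with stability constant at most $C_\delta\,d^{C/\delta}\eps^{-\delta}$.
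\end{theorem}

\paragraph{Construction and proof outline.}
By duality, an encoder exists if every quadratic inequality valid in Hilbert space holds for $W_2$ with a small loss. Such an inequality defines a graph whose vertices are laws. We expand the optimal transport potentials in families of test functions that vary slowly over this graph, one family for each of $O(1/\delta)$ diffusion times. The flux of mass against each test function is realized as the phase of a Hilbert-valued map. Each family is expanded in the previous one at a cost polynomial in $d\log(d/\eps)$ (Proposition~\ref{prop:enc}). The decoder is a second dual construction, which mixes transport paths with weights quadratic in harmonic measure (Proposition~\ref{prop:dec}).

\subsection{Stable representation of Hilbert-space laws}

\begin{theorem}[Stability for process laws]\label{thm:process}
Let $0<\eps\le c$ and $\tilde\eps=\eps/\log^2(1/\eps)$.
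\begin{enumerate}
\item[(i)] If $d=d(20\eps)\ge1$, then $K(\eps)\ge c\sqrt d$ and $K_{\rm pool}(\eps)\ge c\,2^{d/5}$.
\item[(ii)] $\displaystyle K(\eps)\le\log^C(1/\eps)\max_{\tilde\eps\le\ell\le1}\frac\ell\eps\sqrt{1+d(\ell)}$. This bound is achieved by an encoder whose coordinates are square roots of expectations of bounded functions.
\item[(iii)] $K(\eps)\le C_\delta\,(1+d(\tilde\eps))^{C/\delta}\eps^{-\delta}$ for every $\delta\in(0,1/2]$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Path regularity determines stability]\label{cor:main}
As $\eps\to0$:
\begin{enumerate}
\item[(a)] $K(\eps)=\eps^{-o(1)}$ if and only if $\sigma_j=O(j^{-\alpha})$ for every $\alpha>0$.
\item[(b)] $K(\eps)\le\eps^{-O(1)}$ if and only if $\sigma_j=O(j^{-\alpha})$ for some $\alpha>0$.
\item[(c)] If $\sigma_j=j^{-\alpha}$, then $K_{\rm pool}(\eps)\ge\exp(c_\alpha\eps^{-1/\alpha})$ and
\[
c_\alpha\eps^{-1/(2\alpha)}\le K(\eps)\le
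\begin{cases}
\eps^{-1/(2\alpha)}\log^{C_\alpha}(1/\eps),&\alpha\le1/2,\\
\eps^{-\min\{1,\,C/\sqrt\alpha\}-o(1)},&\alpha>1/2.
\end{cases}
\]
\end{enumerate}
\end{corollary}

\paragraph{Proof outline and interpretation.}
The lower bound on $K$ places the code quotient of \citet{khot} inside the ellipsoid. For (ii), we quantize noisy projections of a path at every dyadic scale, which gives a random branch of a tree. The square roots of the branch probabilities are $W_2$-Lipschitz. The decoder leaves a little mass along each edge, so that probability can flow between branches at finite kinetic energy. Part (iii) follows from Theorem~\ref{thm:finite} by projection.

A pooled code cannot separate a spread-out law from a large empirical sample of it, although the two are far apart in $W_2$. For rough paths, one coordinatewise square root after pooling removes this defect, and no other encoder improves the exponent.

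\subsection{Stable universal approximation}

\begin{theorem}[Stable approximation of distributional operators]\label{thm:operator}
Let $(\Enc',\Dec')$ be an $\eps$-autoencoder for $\Kcal_{\sigma'}$ with Lipschitz constants at most $(1,K')$. Let $(\Enc,\Dec)$ be an $(\eps/K')$-autoencoder for $\Kcal_\sigma$ with Lipschitz constants at most $(1,K)$. For every $1$-Lipschitz $\Gcal:\Kcal_\sigma\to\Kcal_{\sigma'}$ there is a ReLU network $\Phi$ such that
\[
\Lip(\Phi)\le4K,\qquad \sup_{\mu\in\Kcal_\sigma}W_2\big(\Dec'\Phi\,\Enc\mu,\Gcal(\mu)\big)\le8\eps .
\]
If $\sigma$ and $\sigma'$ decay faster than every power, one can take $K,K'=\eps^{-o(1)}$.
\end{theorem}

The encoder and decoder do not depend on $\Gcal$, and $\Gcal$ need not be defined on a neighborhood of $\Kcal_\sigma$. If training finds $\Phi$ only up to uniform error $\xi$, the prediction error grows by at most $K'\xi$.

\section{Examples}

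We locate the two input processes of \citet{wang} on this scale, after a fixed rescaling of paths. Our lower bounds concern entire regularity classes, not the particular parametric families in their experiments.

\paragraph{Ornstein--Uhlenbeck first passage.}
The input is a drifted Brownian motion with bounded parameters. Its cosine coefficients satisfy $\E x_j^2=O(j^{-2})$, so by Gaussian concentration it lies in the class $\sigma_j=j^{-\alpha}$ for every $\alpha<1/2$. The square-root encoder therefore has stability constant $\eps^{-1-o(1)}$.

\paragraph{Duffing uncertainty propagation.}
The input is a sinusoid plus a Gaussian process with squared-exponential covariance. Its Legendre coefficients decay faster than every power, uniformly over bounded parameter ranges with correlation length bounded below. All laws of that regularity share one autoencoder with stability constant $\eps^{-o(1)}$.

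\section{Conclusion}

Path regularity governs the stability of Euclidean representations of process laws. We found the exact exponent for rough paths and the exact condition for subpolynomial loss. For finite $\alpha>1/2$ our upper and lower exponents differ, although both tend to zero. The latent dimensions are very large, and the autoencoder for smooth paths is obtained by duality rather than by an efficient algorithm. The results concern stability and give no training rates.

\begin{thebibliography}{99}\small
\bibitem[Ambrosio et al.(2008)]{ags} L. Ambrosio, N. Gigli, G. Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2008.
\bibitem[Andoni et al.(2018)]{ann} A. Andoni, A. Naor, O. Neiman. Snowflake universality of Wasserstein spaces. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, 2018.
\bibitem[Arora et al.(2018)]{arora} R. Arora, A. Basu, P. Mianjy, A. Mukherjee. Understanding deep neural networks with rectified linear units. \emph{ICLR}, 2018.
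\bibitem[Ball(1992)]{ball} K. Ball. Markov chains, Riesz transforms and Lipschitz maps. \emph{Geom. Funct. Anal.}, 1992.
\bibitem[Charikar(2002)]{charikar} M. Charikar. Similarity estimation techniques from rounding algorithms. \emph{STOC}, 2002.
\bibitem[Cohen et al.(2022)]{cohen} A. Cohen, R. DeVore, G. Petrova, P. Wojtaszczyk. Optimal stable nonlinear approximation. \emph{Found. Comput. Math.}, 2022.
\bibitem[Dym et al.(2025)]{dym} N. Dym, M. Wellershoff, E. Tsoukanis, D. Levy, R. Balan. Quantitative bounds for sorting-based permutation-invariant embeddings. arXiv:2510.22186, 2025.
\bibitem[Fakcharoenphol et al.(2004)]{frt} J. Fakcharoenphol, S. Rao, K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. \emph{J. Comput. Syst. Sci.}, 2004.
\bibitem[Indyk and Thaper(2003)]{indyk} P. Indyk, N. Thaper. Fast image retrieval via embeddings. \emph{Workshop on Statistical and Computational Theories of Vision}, 2003.
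\bibitem[Khot and Naor(2006)]{khot} S. Khot, A. Naor. Nonembeddability theorems via Fourier analysis. \emph{Math. Ann.}, 2006.
\bibitem[Lee and Naor(2006)]{lee} J. R. Lee, A. Naor. $L_p$ metrics on the Heisenberg group and the Goemans--Linial conjecture. \emph{FOCS}, 2006.
\bibitem[Letrouit and M\'erigot(2026)]{letrouit} C. Letrouit, Q. M\'erigot. Embedding large subsets of Wasserstein spaces into Banach spaces. arXiv:2610.12029, 2026.
\bibitem[Linial et al.(1995)]{llr} N. Linial, E. London, Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. \emph{Combinatorica}, 1995.
\bibitem[Luise and Savar\'e(2021)]{luise} G. Luise, G. Savar\'e. Contraction and regularizing properties of heat flows in metric measure spaces. \emph{Discrete Contin. Dyn. Syst. S}, 2021.
\bibitem[Mendel and Naor(2013)]{mendel} M. Mendel, A. Naor. Spectral calculus and Lipschitz extension for barycentric metric spaces. \emph{Anal. Geom. Metr. Spaces}, 2013.
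\bibitem[OpenAI(2026a)]{openai} OpenAI. Sharp one-third stability of Brenier maps. Preprint, github.com/openai/math, 2026.
\bibitem[OpenAI(2026b)]{cotype} OpenAI. Metric Markov cotype two of $\ell_1$. Preprint, github.com/openai/math, 2026.
\bibitem[Vladarean et al.(2026)]{vladarean} M.-L. Vladarean, P. Fatemi, S. Sra. Learning with empirical measures: practical transformers with universality guarantees. arXiv:2612.49054.
\bibitem[Wang et al.(2026)]{wang} Y. Wang, Z. Wang, W. Lu, C. Shen, J. Liu, Z. Xiao, L. Luo, Q. Wang. From distributions to stochastic processes: neural approximation of measure-valued maps. arXiv:2609.33649, 2026.
\bibitem[Zaheer et al.(2017)]{zaheer} M. Zaheer et al. Deep sets. \emph{NeurIPS}, 2017.
\end{thebibliography}

\appendix
\section{Table of Notations}
\begin{center}\small
\begin{tabular}{ll}
\toprule
Notation & Meaning\\
\midrule
$\Enc,\Dec,K(\eps)$ & Encoder, decoder, optimal stability constant.\\
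$\Gr,\Omega,\Av$ & Graph of laws, set of distant pairs, weighted mean over $\Omega$.\\
$\|\cdot\|_t,N$ & Sobolev norm on $\Gr$ and nonlinear resolvent at time $t$.\\
$V_k,h_k,\theta_{k,y},I_k$ & Dyadic grid, mesh size, hat function, interpolation.\\
$D,\lambda_j,F_j$ & Adapted distance, coefficient functionals, test functions.\\
$\rep_t,\size_t$ & Representation cost and size of a flux.\\
\bottomrule
\end{tabular}
\end{center}

\section{Definitions and Theory Details}\label{app:proofs}

We use three standard facts \citep{ags}. The function $W_2^2$ is jointly convex under mixtures. An optimal coupling is supported in the subdifferential of a convex function. Finally, if $\partial_s\rho+\dv J=0$ for $0\le s\le\ell$, then
\begin{equation}\label{eq:bb}
W_2^2(\rho_0,\rho_\ell)\le\ell\int_0^\ell\!\!\int\frac{|J_s|^2}{\rho_s}\,ds .
\end{equation}

Given positive weights $b_{ij}$ on the unordered pairs of a finite set, let $\Gr$ be the graph in which $i$ and $j$ are joined by an oriented segment of length $1/b_{ij}$. Functions on $\Gr$ are continuous with square-integrable derivative, unless stated otherwise. A prime denotes that derivative, and an unmarked integral is over $\Gr$.

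\subsection{Lipschitz decoders}

The dual approach to extension is due to \citet{ball}. See \citet{mendel} for barycentric targets and \citet{cotype} for the target $\ell_1$.

\begin{proposition}[Approximate Kirszbraun theorem]\label{prop:dec}
Let $Z\subset\R^m$ be finite, let $f:Z\to\Pcal([0,1]^d)$, and let $0<\eps\le1/2$. There is $\Dec:\R^m\to\Pcal([0,1]^d)$ with $W_2(\Dec z,f(z))\le\eps$ on $Z$ and $\Lip(\Dec)\le C\sqrt{d\log(d/\eps)}\,\Lip(f)$.
\end{proposition}

\begin{proof}
Assume $\Lip(f)=1$ and put $\eta=\eps/(2\sqrt d)$. Let $X_z\sim f(z)$ and let $U$ be independent and uniform on the cube. Set $Y_z=U$ with probability $\eta^2$, and $Y_z=(1-\eta)X_z+\eta U$ otherwise. Its law $\tilde f(z)$ is within $\eps$ of $f(z)$.

For each pair $y,z\in Z$, couple $X_y,X_z$ optimally and use the same $U$ and the same coin. With $Y^r=(1-r)Y_y+rY_z$, define
\[
\rho_{yz}=\int_0^1\E[\delta_{Y^r}]\,dr,\qquad
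J_{yz}=\int_0^1(1-r)\,\E[(Y_z-Y_y)\delta_{Y^r}]\,dr .
\]
Then $\rho_{yz}=\rho_{zy}$ has a density in $[\eta^2,\eta^{-d}]$, and
\[
\rho_{yz}-\tilde f(y)=-\dv J_{yz},\qquad J_{yy}=0,\qquad \int\frac{|J_{yz}|^2}{\rho_{yz}}\,dx\le|y-z|^2 .
\]

By compactness it suffices to extend $\tilde f$ to each finite set $\{x_i\}\supset Z$. Put $\gamma=1/(d\log(1/\eta))$. By convexity of $W_2^2$ and the minimax theorem, it suffices to find, for given weights $b_{ij}>0$, an extension $F$ with
\begin{equation}\label{eq:ext}
\sum b_{ij}W_2^2(F(x_i),F(x_j))\le\frac C\gamma\sum b_{ij}|x_i-x_j|^2 .
\end{equation}
Let $h_z\ge0$ be harmonic on $\Gr\setminus Z$, equal to one at $z$ and to zero on the rest of $Z$. Set
\[
\rho_y=\sum_zh_z\rho_{yz},\qquad J_y=\sum_zh_zJ_{yz},\qquad F=\sum_yh_y\rho_y .
\]
This extends $\tilde f$. Symmetry and $\sum_zh_z'=0$ give $F'=-2\dv\sum_yh_yJ_y'$. By \eqref{eq:bb} and Cauchy--Schwarz, the left side of \eqref{eq:ext} is at most $4\sum_y\int dx\int_\Gr h_y|J_y'|^2/\rho_y$.

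Fix $x$ and put $H_y=|J_y|^2/\rho_y^{1-\gamma}$. Note that $e^{-2}\le\rho_y^\gamma\le e$. On each edge $J_y$ and $\rho_y$ are affine, and completing the square in $\rho_y'$ gives
\[
H_y''\ge\frac{2\gamma}{2-\gamma}\,\frac{|J_y'|^2}{\rho_y^{1-\gamma}}\ge c\gamma\frac{|J_y'|^2}{\rho_y}.
\]
At vertices outside $Z$, the outgoing derivatives of $h_y$ sum to zero, and by the chain rule so do those of $H_y$. At $y$, the function $H_y$ vanishes to second order. Integration by parts therefore gives $\int h_yH_y''=\sum_{z\ne y}c_{yz}H_y(z)$. Here $c_{yz}=-\int h_y'h_z'\ge0$ is the sum of the outgoing derivatives of $h_y$ at $z$. Integrating in $x$, we bound the left side of \eqref{eq:ext} by
\[
\frac C\gamma\sum_{y\ne z}c_{yz}|y-z|^2=\frac{2C}\gamma\int\Big|\sum_zh_z'\,z\Big|^2\le\frac{2C}\gamma\sum b_{ij}|x_i-x_j|^2 .
\]
The last step is the Dirichlet principle.
\end{proof}

\subsection{Lipschitz encoders}

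\begin{proposition}\label{prop:enc}
For $\eps,\delta\in(0,1/2]$ there is a $1$-Lipschitz $\Enc:\Pcal([0,1]^d)\to\ell_2$ such that
\[
W_2(\mu,\nu)\le C_\delta d^{C/\delta}\eps^{-\delta}\|\Enc\mu-\Enc\nu\|\qquad\text{whenever }W_2(\mu,\nu)\ge\eps .
\]
\end{proposition}

The proof occupies this subsection. Let $L$ be the least integer with $\eta:=2^{-L}\le\eps/(4\sqrt d)$, and put $\Lambda=dL$. We write $X\lesssim Y$ for $X\le C\Lambda^CY$. All such bounds are uniform in the indices and in the time $t$ introduced below.

\subsubsection{Duality and transport potentials}

By a limit of Gram matrices over a countable dense set, with $\eps$ halved, it suffices to embed finitely many laws $\mu_i$. Write $W_{ij}=W_2(\mu_i,\mu_j)$. Separate the cone of squared Euclidean distances from the box of permitted values, as in \citet{llr}. This reduces distortion $K$ to the following claim. Suppose that $a,b\ge0$, that $a$ is supported on pairs with $W_{ij}\ge\eps$, and that $\sum a_{ij}(f_i-f_j)^2\le\sum b_{ij}(f_i-f_j)^2$ for all real $f$. Then
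\begin{equation}\label{eq:goal}
A:=\sum a_{ij}W_{ij}^2\le K^2R^2,\qquad\text{where }R^2:=\sum b_{ij}W_{ij}^2 .
\end{equation}
We may assume $\sum a_{ij}=1$, so that $A\ge\eps^2$, and by a small perturbation that all $b_{ij}>0$.

Let $\Omega$ be the support of $a$, with each pair oriented as $\omega=(\omega^-,\omega^+)$. Put $\Av[u]=\sum_\omega a_\omega u(\omega)$. For $f$ on $\Gr$ write $f^\pm=f(\omega^\pm)$ and $\Delta f=f^+-f^-$. When $f$ is used as a function on $\Omega$, it means $f^-$. Every Hilbert-valued $f$ satisfies
\begin{equation}\label{eq:P}
\Av|\Delta f|^2\le\int|f'|^2 .
\end{equation}
Extend the laws to $(\mu_s)_{s\in\Gr}$ by displacement interpolation. On each edge $\mu_s$ is the law of a point $X_s$ moving with a constant random velocity $v$, and $\int\E|v|^2=R^2$.

For $\omega\in\Omega$, let $(X,Y)$ be an optimal coupling of $\mu^-,\mu^+$, with $Y\in\partial\psi(X)$ and $\psi$ convex. Define $\varphi=\varphi_\omega$ by $\nabla\varphi(z)=z-\operatorname{prox}_\psi(2z)$. This field is a gradient, and it is $1$-Lipschitz because $2\operatorname{prox}_\psi-\mathrm{id}$ is. It equals $(Y-X)/2$ at $(X+Y)/2$. Hence $|\nabla\varphi|\le2\sqrt d$ on the cube, $|\nabla\varphi(X)|\le|Y-X|$, and $\varphi(Y)-\varphi(X)\ge|Y-X|^2/4$.

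For $0\le k\le L$, let $V_k$ be the grid of mesh $h_k=2^{-k}$ in the cube, and put $V=V_L$. Let $\theta(r)=(1-|r|)_+$, $\theta_{k,y}(x)=\prod_i\theta((x_i-y_i)/h_k)$, and $I_kf=\sum_{y\in V_k}f(y)\theta_{k,y}$. Since $|I_L\varphi-\varphi|\le d\eta^2/8$,
\begin{equation}\label{eq:pot}
\Av\Big[\int I_L\varphi\,d(\mu^+-\mu^-)\Big]\ge\frac A8,\qquad
\Av\Big[\int|\nabla\varphi|^2d\mu^-\Big]\le A .
\end{equation}

\subsubsection{Slow functions}

For $t\ge1$ put $\langle f,g\rangle_t=\int f'g'+\Av[fg]/t$, with norm $\|\cdot\|_t$, and likewise for Hilbert-valued functions. The following notions depend on $t$.
\begin{itemize}
\item A Hilbert-valued $f$ is \emph{slow} if $|f|\lesssim1$ and $\int w^2|f'|^2\lesssim\|w\|_t^2$ for all $w$.
\item A positive $g$ is \emph{log-slow} if $\int w^2(g'/g)^2\lesssim\|w\|_t^2$ for all $w$.
\item A finite array $(p_l)$ is \emph{tame} if $p_l=f_l^2-\tilde f_l^2$ for slow vectors $(f_l)$ and $(\tilde f_l)$.
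\end{itemize}
If $f$ is slow, then $\|f\otimes\Psi\|_t\lesssim\|\Psi\|_t$ for every Hilbert-valued $\Psi$. Slow functions are closed under sums, products and averages. Log-slow functions are closed under sums, products, quotients, minima and powers of size $\lesssim1$. A log-slow function that is $\lesssim1$ is slow.

A slow scalar is tame, and so is a constant array with $\sum|p_l|\lesssim1$. A tame array has $\sum|p_l|\lesssim1$, and its sum is slow. Summing a tame array over blocks of indices keeps it tame: replace each block of $f$ by its norm. Finally:
\begin{equation}\label{eq:tame}
\text{if $(p_l)_l$ is tame and each $(q_{lj})_j$ is tame, then $(p_lq_{lj})_{l,j}$ is tame.}
\end{equation}
Indeed, for slow vectors $f$ and $g_l$ we have $\sum_l\int w^2f_l^2|g_l'|^2\lesssim\|wf\|_t^2\lesssim\|w\|_t^2$, so $(f_lg_l)_l$ is slow. These rules will be nested only a bounded number of times.

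Call $g>0$ \emph{excessive} if $\langle g,w\rangle_t\ge0$ for all $w\ge0$. Positive constants and positive combinations of excessive functions are excessive, and the property persists when $t$ decreases. For all real $g,w$,
\begin{equation}\label{eq:ground}
\|gw\|_t^2=\langle g,gw^2\rangle_t+\int g^2w'^2 .
\end{equation}
For excessive $g$, replacing $w$ by $w/g$ gives the Hardy inequalities
\begin{equation}\label{eq:hardy}
\langle g,w^2/g\rangle_t\le\|w\|_t^2,\qquad \int g^2|(w/g)'|^2\le\|w\|_t^2 .
\end{equation}
The second shows that excessive functions are log-slow.

\begin{lemma}[Normalized weights]\label{lem:weights}
Let $g_l$ be excessive, $c_l>0$, and $0\ne\gamma<1$ with $|\gamma|+(1-\gamma)^{-1}\lesssim1$. Then $G=(\sum c_lg_l^\gamma)^{1/\gamma}$ is excessive and $Q_l=c_lg_l^\gamma/G^\gamma$ is tame.
\end{lemma}

\begin{proof}
Let $\mathcal V$ be the variance of $g_l'/g_l$ under the probabilities $Q_l$. Differentiation gives
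\[
\langle G,w\rangle_t=\sum_l\langle g_l,wGQ_l/g_l\rangle_t+(1-\gamma)\int wG\mathcal V .
\]
Thus $G$ is excessive, and \eqref{eq:hardy} gives $(1-\gamma)\int w^2\mathcal V\le\|w\|_t^2$. Also $\sum_l|(\sqrt{Q_l})'|^2=\gamma^2\mathcal V/4$.
\end{proof}

Put $p=2L$ and $\Phi(g,u)=(|g|^p+u^p)^{1/p}-g$.

\begin{lemma}[A nonlinear resolvent]\label{lem:N}
Let $1\le t\le\eps^{-2}$. For $u:\Omega\to(0,\infty)$ there is a unique $g=Nu$ with $\langle g,w\rangle_t=\Av[\Phi(g,u)w]$ for all $w$. It has the following properties.
\begin{enumerate}
\item[(a)] $Nu$ is excessive and $\frac12\min u\le Nu\le2\max u$. It is monotone and sublinear in $u$, and nondecreasing in $t$.
\item[(b)] $\Av[w^2(u/Nu-1)_+]\le\|w\|_t^2$.
\item[(c)] $\|wNu\|_t^2\le\Av[w^2u^2]+4(\max u)^2\int w'^2$.
\item[(d)] If $|u-\tilde u|\le\bar u$, then $(Nu-N\tilde u)/N\bar u$ is slow.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\Phi\ge0$ is sublinear, nonincreasing in $g$ and nondecreasing in $u$. The solution minimizes the strictly convex coercive functional $\frac12\|g\|_t^2-\Av[\int_0^g\Phi(r,u)dr]$. A subsolution lies below a supersolution, as one sees by testing with the positive part of their difference.

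For $g>0$ write $\Phi(g,u)=g\kappa(u/g)$, where $\kappa(r)=(1+r^p)^{1/p}-1$. Comparison gives (a), using $\kappa(1/2)\le1/t\le\kappa(2)$ for the constant bounds. By \eqref{eq:hardy},
\begin{equation}\label{eq:kappa}
\Av[w^2\kappa(u/Nu)]\le\|w\|_t^2,
\end{equation}
which implies (b). Part (c) follows from \eqref{eq:ground} and $g\Phi(g,u)\le u^2/2$.

For (d), let $g,\tilde g,\bar g$ be the three solutions. Put $f=g-\tilde g$ and $r=u/g$, and define $\tilde r,\bar r$ likewise. By (a), $|f|\le\bar g$. By \eqref{eq:ground} and \eqref{eq:hardy},
\[
\|wf/\bar g\|_t^2\le\Av\big[(\Phi(g,u)-\Phi(\tilde g,\tilde u))fw^2/\bar g^2\big]+\|w\|_t^2 .
\]
Where $f>0$, monotonicity and convexity give $\Phi(g,u)-\Phi(\tilde g,\tilde u)\le\kappa'(r)\bar u$. Convexity and $r\kappa'(r)\le p\kappa(r)$ give $\kappa'(r)\bar r\le\kappa(\bar r)+(p-1)\kappa(r)$. The case $f<0$ is symmetric. Hence \eqref{eq:kappa} yields $\|wf/\bar g\|_t^2\le2p\|w\|_t^2$, and (d) follows from the product rule.
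\end{proof}

\subsubsection{Adapted test functions}

Fix $1\le t\le\eps^{-2}$. For $y\in V_k$ let $U_{k,y}=\{x\in[0,1]^d:|x-y|_\infty\le3h_k\}$, and put
\[
u_{k,y}(\omega)=\eta+\min_{U_{k,y}}|\nabla\varphi_\omega|,\qquad g_{k,y}=Nu_{k,y},\qquad \chi_{k,y}=\min\{1,2g_{k,y}/h_k\}.
\]
Then $\chi_{L,y}=1$, and
\begin{equation}\label{eq:u}
u_{k,y}\le\eta+|\nabla\varphi(x)|\le u_{k,y}+6\sqrt d\,h_k\qquad(x\in U_{k,y}).
\end{equation}
For $y\in V\setminus\{0\}$, the symbols $h_y,\theta_y,g_y,\chi_y$ refer to the least $k$ with $y\in V_k$. For that $k$ put $\beta_y(f)=f(y)-I_{k-1}f(y)$, where $I_{-1}f=f(0)$. We identify functions on $V$ with their interpolants. The hierarchical basis expansion reads $f=f(0)+\sum_y\beta_y(f)\theta_y$, and $\beta_y(\theta_{\bar y})=\mathbf 1_{y=\bar y}$.

For $x,z\in V$ define a function on $\Gr$ by
\[
D(x,z)=N\big(\eta^2+|\varphi(x)-\varphi(z)|\big)+\sum_yg_yh_y|\theta_y(x)-\theta_y(z)| .
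\]
It is excessive, nondecreasing in $t$, symmetric, and satisfies the triangle inequality. Moreover $\eta^2/2\le D\lesssim1$ and $D(x,x)\le2\eta^2$. We need three further properties.
\begin{enumerate}
\item[(D1)] The array $T_y=g_yh_y(\theta_y(x)-\theta_y(\bar x))/D(x,\bar x)$ is tame.
\item[(D2)] The function $(D(x,z)-D(\bar x,z))/D(x,\bar x)$ is slow.
\item[(D3)] If $x,\bar x\in U_{k,y}$, then $D(x,\bar x)\lesssim h_k(g_{k,y}+h_k)$.
\end{enumerate}
For (D1), apply Lemma~\ref{lem:weights} with $\gamma=1-1/\Lambda$ and the nonzero weights $c_y=h_y|\theta_y(x)-\theta_y(\bar x)|$. Since $c\le g_y^{1/\Lambda}\le C$, the ratio $|T_y|/Q_y$ is bounded and log-slow. For (D2), the first term of $D$ is handled by Lemma~\ref{lem:N}(d). The second contributes $\sum_y\xi_yT_y$ with constants $|\xi_y|\le1$.

For (D3), the first term is bounded using \eqref{eq:u} and sublinearity. In the second term, \eqref{eq:u} gives $g_{\bar y}\lesssim g_{k,y}+h_k$ whenever $\theta_{\bar y}$ is nonzero at $x$ or $\bar x$. On each level, $\sum h_{\bar y}|\theta_{\bar y}(x)-\theta_{\bar y}(\bar x)|\le2|x-\bar x|_1$. This proves (D3).

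Next we build soft versions of the multiscale partitions used to embed $W_1$. Put $H_m=2^m\eta^2$, and choose $1\le m_*\lesssim1$ with $H_{m_*}\ge\sup D$. Define probability kernels on $V$ by
\[
Q_m(x,z)\propto(H_m+D(x,z))^{-2\Lambda}\quad(1\le m\le m_*),
\]
with $Q_0(x,z)=\mathbf 1_{z=x}$ and $Q_{m_*+1}(x,z)=\mathbf 1_{z=0}$. For $\zeta=(z,\bar z)\in V^2$ put
\[
P_m(x,\zeta)=Q_m(x,z)Q_{m+1}(x,\bar z),\qquad f_\zeta=D(\zeta)\sum_{m=0}^{m_*}P_m(\cdot,\zeta).
\]
Our functionals and test functions are indexed by the points $y\in V\setminus\{0\}$ and the pairs $\zeta$:
\begin{align*}
\lambda_y(f)&=\beta_y(f)/h_y^2,& F_y&=\chi_yh_y^2\theta_y,\\
\lambda_\zeta(f)&=(f(z)-f(\bar z))/D(\zeta),& F_\zeta&=f_\zeta-\sum_y\chi_y\beta_y(f_\zeta)\theta_y .
\end{align*}
Telescoping in $m$ gives $f=f(0)+\sum_\zeta\lambda_\zeta(f)f_\zeta$. Applying the operator $f\mapsto f-\sum_y\chi_y\beta_y(f)\theta_y$ to both sides gives, at every point of $\Gr$,
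\begin{equation}\label{eq:frame}
f=f(0)+\sum_j\lambda_j(f)F_j .
\end{equation}

\begin{lemma}[Tame coefficients]\label{lem:frame}
For every index $j$, the array $(\lambda_j(F_l))_l$ is tame.
\end{lemma}

\begin{proof}
\emph{Step 1: the kernels.} By Lemma~\ref{lem:weights}, $Q_m(x,\cdot)$ is tame. So is $(Q_m(x,z)(1+D(x,z)/H_m))_z$. This is immediate for the two end kernels. For the others put $q=2\Lambda$ and $Z_q=\sum_z(H_m+D(x,z))^{-q}$. The array is the kernel with exponent $q-1$, multiplied by the log-slow function
\[
\frac{Z_{q-1}}{H_mZ_q}\le\frac{|V|^{1/q}Z_q^{-1/q}}{H_m}\le6 .
\]
By \eqref{eq:tame} and the triangle inequality, $(P_m(x,\zeta))_\zeta$ and $(P_m(x,\zeta)D(\zeta)/H_m)_\zeta$ are tame.

\emph{Step 2: the array $(\lambda_{(x,\bar x)}(f_\zeta))_\zeta$ is tame.} We treat each $m$ separately and put $r=D(x,\bar x)/H_m$. For $m=0$ the function $1/r\le2$ is slow, and Step 1 suffices. For $m\ge1$, let $\ell(\zeta)$ be the logarithm of the ratio of the unnormalized weights of $P_m(x,\zeta)$ and $P_m(\bar x,\zeta)$, on their common support. Then
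\[
P_m(x,\zeta)-P_m(\bar x,\zeta)=\sum_{\bar\zeta}\big[P_m(x,\zeta)P_m(\bar x,\bar\zeta)+P_m(\bar x,\zeta)P_m(x,\bar\zeta)\big]\tanh\frac{\ell(\zeta)-\ell(\bar\zeta)}2 .
\]
The function $\ell(\zeta)/r$ is a sum of at most two terms of the form
\[
q\,\frac{D(\bar x,z)-D(x,z)}{D(x,\bar x)}\int_0^1\frac{H_m\,d\xi}{H+(1-\xi)D(x,z)+\xi D(\bar x,z)},\qquad H\ge H_m,
\]
so it is slow by (D2). If $f$ is slow and $r$ is log-slow, then $\tanh(rf)/r$ is slow, because its derivative is at most $|f'|+2|f||r'|/r$ in absolute value. Step 1 and \eqref{eq:tame} now give the claim.

\emph{Step 3: all coefficients.} The functional $\beta_y$ is an average of differences between points of the corresponding set $U_{k,y}$. By Step 2 and (D3), the array $B_{y\zeta}=\beta_y(f_\zeta)/(h_y(g_y+h_y))$ is tame in $\zeta$. With $T_y$ from (D1),
\begin{align*}
\lambda_y(F_{\bar y})&=\chi_y\mathbf 1_{y=\bar y},&
\lambda_y(F_\zeta)&=(1-\chi_y)(1+\chi_y/2)B_{y\zeta},\\
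\lambda_{(x,\bar x)}(F_y)&=T_y\frac{\chi_yh_y}{g_y},&
\lambda_{(x,\bar x)}(F_\zeta)&=\lambda_{(x,\bar x)}(f_\zeta)-\sum_yT_y\frac{\chi_y(g_y+h_y)}{g_y}B_{y\zeta}.
\end{align*}
The two fractions and $\chi_y$ are log-slow and at most $3$. Apply \eqref{eq:tame}.
\end{proof}

\subsubsection{Fluxes as phases}

A \emph{flux} $\alpha$ consists of an integrable function on $\Gr$ and a function on $\Omega$. A family $(F_s)_{s\in\Gr}$ of functions on $V$ defines the flux
\[
\alpha[F](s)=\E[\nabla F_s(X_s)\cdot v],\qquad \alpha[F](\omega)=\int F_{\omega^-}\,d(\mu^+-\mu^-).
\]
The first formula makes sense for almost every $s$, since a line either lies in a grid hyperplane or meets it at most once. The map $F\mapsto\alpha[F]$ is linear over functions on $\Gr$ and vanishes on functions that are constant in $x$. Define
\begin{align*}
\rep_t(\alpha)&=\inf\big\{\|\Psi\|_t^2+\Av|\alpha-\im\langle\Psi^-,\Psi^+\rangle|\ :\ \im\langle\Psi,\Psi'\rangle=\alpha\text{ on }\Gr\big\},\\
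\size_t(\alpha)&=\inf_{w>0}\Big\{\|w\|_t^2+\int\alpha^2/w^2\Big\}.
\end{align*}
Here $\Psi$ takes values in any complex Hilbert space, with inner product antilinear in the first argument. Both quantities are subadditive, by direct sums. One may allow $w\ge0$, with $0/0=0$. Rescaling $w$ gives
\begin{equation}\label{eq:size}
\size_t(\alpha)\le2\|w\|_t\Big(\int\alpha^2/w^2\Big)^{1/2}.
\end{equation}
Part (b) below uses the classical coherent states. Related kernels underlie the Heisenberg embedding of \citet{lee}.

\begin{lemma}[Calculus of fluxes]\label{lem:calc}\leavevmode
\begin{enumerate}
\item[(a)] If $(p_l)$ is tame, then $\sum_l\rep_t(p_l\alpha)\lesssim\rep_t(\alpha)$ and $\sum_l\size_t(p_l\alpha)\lesssim\size_t(\alpha)$.
\item[(b)] If $t\le T$, then $\rep_t(\alpha)\le C\log(2T/t)\,(\rep_T(\alpha)+\size_t(\alpha))$.
\item[(c)] Let $B\ge1$. If $c:\Omega\to\R$ satisfies $|c|\lesssim1$ and $\Av[|c|w^2]\lesssim B\|w\|_t^2$ for all $w$, then $|\Av[c\alpha]|\lesssim B\rep_t(\alpha)$.
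\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Psi$ and $w$ be competitors for $\alpha$, and put $\hat\alpha=\im\langle\Psi^-,\Psi^+\rangle$. Then $|\hat\alpha|\le|\Psi^-||\Delta\Psi|\le|\Psi^-|^2+|\Delta\Psi|^2$. Together with \eqref{eq:P}, this proves (c).

For (a), write $p_l=f_l^2-\tilde f_l^2$ and use the competitors $f_l\Psi\oplus\tilde f_l\overline\Psi$ and $w(f_l^2+\tilde f_l^2)^{1/2}$. Slowness bounds their norms. The additional error on $\Omega$ due to $f$ is at most
\[
\sum_l|f_l^-||\Delta f_l||\hat\alpha|\lesssim|\Delta f||\Psi^-||\Delta\Psi|\lesssim|\Delta(f\otimes\Psi)|^2+|\Delta\Psi|^2,
\]
and likewise for $\tilde f$. Apply \eqref{eq:P}.

For (b), put $E=\|\Psi\|_T^2+\|w\|_t^2+\int\alpha^2/w^2$, $\tau=w^2+(t/T)|\Psi|^2$ and $\bar\tau=w^2+|\Psi|^2$. Then
\[
\tau\le\bar\tau\le(T/t)\tau,\qquad\|\sqrt\tau\|_t^2\le E,\qquad\int|(\sqrt{\bar\tau})'|^2\le E .
\]
For $r>0$ consider the unit vector $\Xi_r=e^{-|\Psi|^2/2r}\bigoplus_{k\ge0}(\Psi/\sqrt r)^{\otimes k}/\sqrt{k!}$. It satisfies
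\[
\im\langle\Xi_r,\Xi_r'\rangle=\frac\alpha r,\qquad
|\Xi_r'|^2=\frac{|\Psi'|^2}r+\frac{\alpha^2}{r^2},\qquad
\langle\Xi_r^-,\Xi_r^+\rangle=e^{-|\Delta\Psi|^2/2r+i\hat\alpha/r}.
\]
Fix a smooth $\xi\ge0$ supported in $[1,2]$ with $\int\xi(r)^2dr/r=1$. Let $\tilde\Psi=(\xi(r/\tau)\Xi_r)_{r>0}$, viewed in $L^2(dr)$. The map $\sqrt\tau\mapsto\xi(\cdot/\tau)\in L^2(dr)$ is $C$-Lipschitz. Hence $\im\langle\tilde\Psi,\tilde\Psi'\rangle=\alpha$ and $\|\tilde\Psi\|_t^2\le CE$. On $\Omega$,
\[
\im\langle\tilde\Psi^-,\tilde\Psi^+\rangle=\int_0^\infty\xi(r/\tau^-)\xi(r/\tau^+)e^{-|\Delta\Psi|^2/2r}\sin(\hat\alpha/r)\,dr .
\]
Replace in turn $\tau^+$ by $\tau^-$, the exponential by one, and the sine by its argument. The result is $\hat\alpha$. Using Cauchy--Schwarz for the first replacement, the total change is at most
\[
C\big(|\Delta\sqrt\tau|^2+|\Delta\Psi|^2+\mathfrak h\big),\qquad \mathfrak h=\hat\alpha^2/\max\{\tau^-,|\hat\alpha|\}.
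\]
By \eqref{eq:P}, it remains to bound $\Av[\mathfrak h]$.

Let $\rho$ be a smooth nondecreasing function equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. Put $\Theta=(\rho(r/\tau)\rho(2\bar\tau/r)\Xi_r)_{r>0}$. The formulas above give $\int|\Theta'|^2\le C\log(2T/t)E$. If $|\hat\alpha|>\bar\tau^-$, then $|\hat\alpha|\le|\Psi^-||\Delta\Psi|$ implies $\mathfrak h\le|\Delta\Psi|^2$. Otherwise, use $|u-\lambda\bar u|\ge|u-\bar u|/2$, valid for unit vectors $u,\bar u$ and $\lambda\ge0$. It gives
\[
|\Delta\Theta|^2\ge\frac14\int_{\tau^-}^{2\bar\tau^-}|\Delta\Xi_r|^2dr\ge c\int_{\max\{\tau^-,|\hat\alpha|\}}^{2\bar\tau^-}\frac{\hat\alpha^2}{r^2}\,dr\ge\frac c2\,\mathfrak h .
\]
One more application of \eqref{eq:P} proves (b).
\end{proof}

\begin{lemma}[Total size]\label{lem:size}
Put $S=R(A+R^2)^{1/2}$. For $1\le t\le\eps^{-2}$ we have $\sum_j\size_t(\alpha[F_j])\lesssim S$. For $t=\eps^{-2}$ we also have $\sum_y\rep_t(\alpha[h_y^2\theta_y])\lesssim S$.
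\end{lemma}

\begin{proof}
\emph{Step 1: fluxes through grid edges.} Let $e$ be the edge of $V_k$ that starts at $y$ in the positive $i$th direction. Write $h_e=h_k$, $g_e=g_{k,y}$, $\chi_e=\chi_{k,y}$, and let $\partial_e$ be the difference quotient along $e$. Put
\[
W_e(x)=\mathbf 1_{[y_i,y_i+h_k)}(x_i)\prod_{\iota\ne i}\theta((x_\iota-y_\iota)/h_k),\qquad J_e=\E[W_e(X_s)v_i].
\]
Summing over parallel edges of level $k$ gives $\partial_iI_kF=\sum_eW_e\partial_eF$. For a parallel edge $\bar e$ of level $k-1$ we have $W_{\bar e}=\sum_e\pi_{e\bar e}W_e$, where $\pi_{e\bar e}=W_{\bar e}(y)$ and $\sum_{\bar e}\pi_{e\bar e}=1$. Since $\chi_e=1$ on level $L$, telescoping over the levels gives
\[
\alpha[F]=\sum_ec_e(F)J_e\ \text{ on }\Gr,\qquad c_e(F)=\chi_e\partial_eF-\sum_{\bar e}\pi_{e\bar e}\chi_{\bar e}\partial_{\bar e}F .
\]
The last sum is empty on level $0$. If $\pi_{e\bar e}>0$, the corresponding sets $U$ are nested, so $g_{\bar e}\le g_e$ and $\chi_{\bar e}\le\chi_e$. Therefore
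\[
\frac{c_e(F)}{\chi_eh_k}=\frac{\partial_e(I_kF-I_{k-1}F)}{h_k}+\sum_{\bar e}\pi_{e\bar e}\Big(1-\frac{\chi_{\bar e}}{\chi_e}\Big)(1+\chi_{\bar e})\frac{\partial_{\bar e}F}{g_{\bar e}+h_k}.
\]
The first term is a signed sum of at most two coefficients $\lambda_y(F)$. By (D3), the last fraction is a slow multiple of a coefficient $\lambda_\zeta(F)$. Lemmas~\ref{lem:frame} and~\ref{lem:calc}(a) give
\[
\sum_j\size_t(\alpha[F_j])\lesssim\sum_e\size_t(\chi_eh_eJ_e).
\]

\emph{Step 2: amplitudes.} We enlarge the hats by $O(1/d)$ in each coordinate, which keeps their total overlap bounded independently of $d$. Let
\[
\tilde\theta(r)=\theta(r)+(2-|r|)_+^2/d,\qquad\hat\theta(r)=\theta(r)+8(3-|r|)_+^2/d .
\]
Define $\tilde\theta_{k,y},\hat\theta_{k,y}$ as products, and put $w_{k,y}=(\int\tilde\theta_{k,y}d\mu_s)^{1/2}$ and $\hat w_{k,y}=(\int\hat\theta_{k,y}d\mu_s)^{1/2}$. Both profiles have $C\sqrt d$-Lipschitz square roots, and their integer translates sum to at most $1+C/d$. Hence
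\begin{equation}\label{eq:amp}
\sum_yw_{k,y}^2\le C,\qquad h_k^2\sum_y\int|w_{k,y}'|^2\lesssim R^2,
\end{equation}
and the same holds for $\hat w$. Since $W_e\le d\,\tilde\theta_{k,y}$, Cauchy--Schwarz gives $\sum_e\int J_e^2/w_{k,y}^2\lesssim R^2$. By \eqref{eq:size}, the first assertion follows once we show, for each $k$, that
\begin{equation}\label{eq:remain}
\sum_y\|\chi_{k,y}h_kw_{k,y}\|_t^2\lesssim A+R^2 .
\end{equation}

\emph{Step 3: proof of \eqref{eq:remain}.} Put $\bar u_{l,z}=\min\{u_{l,z},24\sqrt d\,h_l\}$ and $G_{l,z}=N\bar u_{l,z}$. We claim that
\[
u_{k,y}\le2\sum_{l\le k}\sum_{z\in V_l}\theta_{l,z}(y)\bar u_{l,z}.
\]
If $u_{k,y}\le24\sqrt d\,h_k$, the term $l=k$ suffices. Otherwise choose $l<k$ with $12\sqrt d\,h_l<u_{k,y}\le24\sqrt d\,h_l$. By \eqref{eq:u}, $\bar u_{l,z}\ge u_{k,y}/2$ whenever $\theta_{l,z}(y)>0$, which proves the claim.

Thus $G_y=\sum_{l\le k}\sum_z\theta_{l,z}(y)G_{l,z}\ge g_{k,y}/2$, and $\chi_{k,y}h_k/\min\{h_k,G_y\}$ is bounded and log-slow. With $\Gamma(G,w)=\int w^2G'^2+\Av[w^2G^2]/t$, it follows that
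\[
\|\chi_{k,y}h_kw_{k,y}\|_t^2\lesssim h_k^2\int|w_{k,y}'|^2+\Gamma(G_y,w_{k,y}).
\]
The first terms are summed by \eqref{eq:amp}. Coordinate by coordinate, the refinement identity for hats gives $\sum_y\theta_{l,z}(y)\tilde\theta_{k,y}\le\hat\theta_{l,z}$. Jensen's inequality and Lemma~\ref{lem:N}(c) now yield
\[
\sum_y\Gamma(G_y,w_{k,y})\lesssim\sum_{l,z}\Gamma(G_{l,z},\hat w_{l,z})\lesssim\sum_{l,z}\Big(\Av[\hat w_{l,z}^2u_{l,z}^2]+h_l^2\int|\hat w_{l,z}'|^2\Big).
\]
Within the cube, $\hat\theta_{l,z}$ is supported in $U_{l,z}$. So \eqref{eq:u}, \eqref{eq:pot} and \eqref{eq:amp} bound the last sum by $\lesssim\eta^2+A+R^2$. This proves \eqref{eq:remain}.

\emph{Step 4: the fixed basis.} Write $\alpha_y=\alpha[h_y^2\theta_y]$ and let $t=\eps^{-2}$. Since $|\nabla\theta_{k,y}|\lesssim\tilde\theta_{k,y}/h_k$, the competitors $h_kw_{k,y}$ in \eqref{eq:size} give
\[
\sum_y\size_t(\alpha_y)\lesssim R(R^2+1/t)^{1/2}\le S .
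\]
The flux $\alpha_y$ equals $q'$ on $\Gr$ and $\Delta q$ on $\Omega$, where $q(s)=h_y^2\int\theta_yd\mu_s$ and $\int q'^2\lesssim R^2$. The competitor $\sqrt r\,e^{iq/r}$ and \eqref{eq:P} give $\rep_T(\alpha_y)\le r/T+(C/r)\int q'^2$. Optimizing $r$ gives $\rep_T(\alpha_y)\lesssim R/\sqrt T$. Take $T=|V|^2t$, so that $\sum_y\rep_T(\alpha_y)\lesssim R\eps\le S$. Since $\log|V|\lesssim1$, Lemma~\ref{lem:calc}(b) completes the proof.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:enc}}

Put $M=\lceil8/\delta\rceil$, $B=\eps^{-2/M}$ and $t_n=\eps^{-2}B^{-n}$ for $0\le n\le M$. Let $D^n,\lambda_j^n,F_j^n$ be the objects built at time $t_n$. For $n=-1$, use the fixed system $(\lambda_y,h_y^2\theta_y)$ and $t_{-1}=t_0$. Identity \eqref{eq:frame} holds for every $n$.

For $n\ge0$, the ratio $D^{n+1}(\zeta)/D^n(\zeta)\le1$ is log-slow at time $t_{n+1}$. Lemma~\ref{lem:frame} therefore shows that
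\begin{equation}\label{eq:cross}
(\lambda_j^n(F_l^{\bar n}))_l\text{ is tame at time }t_{\bar n},\qquad\bar n\in\{n,n+1\}\cap[0,M].
\end{equation}
Let $X_n=\sum_j\rep_{t_n}(\alpha[F_j^n])$. Lemma~\ref{lem:size} gives $X_{-1}\lesssim S$. Expand each $F_l^{n+1}$ in the $n$th system. By \eqref{eq:cross}, Lemma~\ref{lem:calc}(a),(b), Lemma~\ref{lem:size} and $\size_{t_{n+1}}\le B\size_{t_n}$,
\[
X_{n+1}\lesssim\sum_j\rep_{t_{n+1}}(\alpha[F_j^n])\lesssim X_n+BS .
\]
Consequently $X_n\le(C\Lambda)^{CM}BS$ for all $n$.

It remains to expand the potentials. All test functions and functionals are now evaluated at $\omega^-$, and $\varphi$ is restricted to $V$. For $0\le n\le M$ put
\[
e_\zeta^n=\operatorname{sign}(\lambda_\zeta^n(\varphi))\,(|\lambda_\zeta^n(\varphi)|-1)_+,\qquad r_n=\sum_\zeta e_\zeta^nF_\zeta^n .
\]
Lemma~\ref{lem:N}(b) gives $\Av[|e_\zeta^n|w^2]\le\|w\|_{t_n}^2$. Also $|\lambda_y(\varphi)|\lesssim1$, since $\nabla\varphi$ is bounded and Lipschitz. Hence, up to a constant, $\varphi-r_n$ is a combination of the $F_j^n$ with coefficients $\lesssim1$.

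Set $r_{-1}=0$, $r_{M+1}=\varphi$ and $c_j^n=\lambda_j^n(r_{n+1}-r_n)$. Up to a constant,
\[
\varphi=\sum_{n=-1}^M\sum_jc_j^nF_j^n .
\]
Writing $r_{n+1}-r_n=(\varphi-r_n)-(\varphi-r_{n+1})$ and using \eqref{eq:cross} gives $|c_j^n|\lesssim1$. If $f,\tilde f$ are the slow vectors provided by \eqref{eq:cross}, then
\[
\Av[|\lambda_j^n(r_{\bar n})|w^2]\le\sum_\zeta\Av[|e_\zeta^{\bar n}|(f_\zeta^2+\tilde f_\zeta^2)w^2]\le\|wf\|_{t_{\bar n}}^2+\|w\tilde f\|_{t_{\bar n}}^2\lesssim B\|w\|_{t_n}^2 .
\]
So $\Av[|c_j^n|w^2]\lesssim B\|w\|_{t_n}^2$ for $n<M$. The same holds for $n=M$ because $t_M=1$. By \eqref{eq:pot} and Lemma~\ref{lem:calc}(c),
\[
\frac A8\le\sum_{n,j}\Av\big[c_j^n\alpha[F_j^n]\big]\le(C\Lambda)^{CM}B^2R(A+R^2)^{1/2}.
\]
This proves \eqref{eq:goal} with $K=(C\Lambda)^{CM}\eps^{-4/M}\le C_\delta d^{C/\delta}\eps^{-\delta}$, after enlarging $C$. \qed

\subsection{Proof of Theorem~\ref{thm:finite}}

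Let $\mathcal N$ be a maximal $\eps_1$-separated subset of $\Pcal([0,1]^d)$. Take the encoder of Proposition~\ref{prop:enc} with parameters $\eps_1$ and $\delta/4$, and project orthogonally onto the span of $\Enc(\mathcal N)$. Apply Proposition~\ref{prop:dec}, with error $\eps_1$, to the inverse of $\Enc|_{\mathcal N}$. This gives $\Lip(\Dec)\le K_1\eps_1^{-\delta/2}$, where $K_1=C_\delta d^{C/\delta}\ge1$. Comparing a law with a nearest point of $\mathcal N$ bounds the reconstruction error by $(\Lip(\Dec)+2)\eps_1\le3K_1\sqrt{\eps_1}$. Choose $\eps_1=(\eps/3K_1)^2$. Then $\Lip(\Dec)\le3K_1^2\eps^{-\delta}$. Precomposing with the projection onto the cube defines the encoder on all of $\Pcal_2(\R^d)$. \qed

\subsection{Hilbert-space laws and proof of Theorem~\ref{thm:process}}

\paragraph{Part (i).}
Put $r=\sigma_d>20\eps$. Identify $\mathbb F_2^d$ with the points $\{\pm r/\sqrt d\}^d$ in the first $d$ coordinates. Every law on these points lies in $\Kcal_\sigma$. Hamming distance $k$ corresponds to distance $2r\sqrt{k/d}$, and a Hamming ball of radius $d/10$ has at most $2^{0.47d}$ points. Every $\eps$-autoencoder satisfies
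\begin{equation}\label{eq:coarse}
W_2(\mu,\nu)\le\Lip(\Dec)\|\Enc\mu-\Enc\nu\|+2\eps\qquad(\mu,\nu\in\Kcal_\sigma).
\end{equation}

Following \citet{khot}, let $\mathcal C^\perp$ be a maximal linear code whose nonzero words have weight above $d/10$. By maximality its balls of radius $d/10$ cover $\mathbb F_2^d$, so $|\mathcal C|\le2^{0.47d}$. Let $\mu_x$ be uniform on $x+\mathcal C$, and put $F(x)=\Enc\mu_x$. The Fourier transform of $F$ is supported on $\mathcal C^\perp$. For independent uniform $x,y$, Parseval's identity gives
\[
\E\|F(x)-F(y)\|^2\le\frac5d\sum_{i=1}^d\E\|F(x)-F(x+e_i)\|^2\le\frac{20r^2}d\Lip(\Enc)^2 .
\]
With probability at least $1-2^{-0.06d}\ge0.04$, the two cosets are at Hamming distance above $d/10$. Then $W_2(\mu_x,\mu_y)\ge0.6r$. Now \eqref{eq:coarse} gives $K(\eps)\ge c\sqrt d$.

For a pooled code, $f(x)=\Enc\delta_x$ is $\Lip(\Enc)$-Lipschitz. Let $\mu$ be uniform on $\mathbb F_2^d$ and let $n=\lfloor2^{0.4d}\rfloor$. By the variance formula for a sample mean, some empirical law $\nu$ of $n$ points satisfies $\|\Enc\mu-\Enc\nu\|\le r\Lip(\Enc)/\sqrt n$. A fraction at least $1-2^{-0.13d}$ of the points is at Hamming distance above $d/10$ from its support. Hence $W_2(\mu,\nu)\ge0.18r$, and \eqref{eq:coarse} gives the second bound.

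\paragraph{Truncation and part (iii).}
Let $T=\{x:\|x\|_\sigma\le1\}$ and $r=\log(48/\eps^2)$. The nearest-point projection onto $rT$ is $1$-Lipschitz and moves $x$ by at most $(\|x\|_\sigma-r)_+$. Since $u_+^2\le e^u$, it moves each law in $\Kcal_\sigma$ by at most $\eps/4$. Keeping the first $d=1+d(\tilde\eps)$ coordinates costs a further $r\tilde\eps\le\eps/4$, and gives a law on $[-r,r]^d$. Rescale, and apply Theorem~\ref{thm:finite} with parameters $\eps/(4r)$ and $\delta/2$. This proves (iii).

\paragraph{Part (ii): the encoder.}
Choose $L$ with $\tilde\eps\le2^{-L}<2\tilde\eps$, and put $\ell_k=2^{-k}$. By truncation and rescaling, it suffices to reconstruct laws on $T$ with error $C\sqrt L\,\ell_L$, because $Cr\sqrt L\,\ell_L\le\eps/2$ for small $\eps$.

For $1\le k\le L$, let $P_k$ project onto the first $d(\ell_k)$ coordinates. Let $Z_k$ be independent standard Gaussian vectors in these coordinates, and put $s_k=\ell_k/(\sqrt{d(\ell_k)}+3\sqrt L)$. Note that $s_j\ge2^{k-j}s_k$ for $j\le k$. For $x\sim\mu$, let $z_k$ be a nearest point to $P_kx+s_kZ_k$ in a fixed finite $\ell_k$-net of $T$, and put $z_0=0$. By Gaussian concentration,
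\begin{equation}\label{eq:good}
|z_k-x|\le5\ell_k\ \text{ for all }k,\qquad\text{with probability at least }1-Le^{-4L}.
\end{equation}
Consider the tree of words $w=(z_1,\dots,z_k)$ with $|z_j-z_{j-1}|\le15\ell_j$ for all $j\le k$. Let $p_w(\mu)$ be the probability of producing $w$. It is the expectation under $\mu$ of a function with values in $[0,1]$. Define
\[
\Enc\mu=\big(s_{|w|}\sqrt{p_w(\mu)}\big)_{1\le|w|\le L}.
\]
Gaussian smoothing converts $W_2$ distance into Hellinger distance; see \citet{luise}. Explicitly, squared Hellinger distance is jointly convex, decreases under measurable maps, and is at most $|a-b|^2/4$ between Gaussians with identity covariance and means $a,b$. Averaging over an optimal coupling gives
\[
\sum_{|w|=k}\big(\sqrt{p_w(\mu)}-\sqrt{p_w(\nu)}\big)^2\le\frac14\sum_{j\le k}s_j^{-2}\,W_2^2(\mu,\nu)\le s_k^{-2}W_2^2(\mu,\nu).
\]
Thus $\Lip(\Enc)\le\sqrt L$.

\paragraph{Part (ii): the decoder.}
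Write an arbitrary latent vector as $(s_{|w|}u_w)_w$. Set $a_\emptyset=1$. Recursively, for each word $v$, let $(a_w)$ over the children $w$ of $v$ be the projection of $(u_w)$ onto the Euclidean ball of radius $|a_v|$. This projection is $1$-Lipschitz in the point and in the radius. Hence $(a_w)_{|w|=k}$ has Lipschitz constant at most $\sum_{j\le k}s_j^{-1}\le2/s_k$ as a function of the latent vector.

There is a random path from the root, possibly ending early, that visits $w$ with probability $a_w^2$. Let a particle follow the corresponding segments $[z_{k-1},z_k]$. Independently choose level $k$ with probability $\tau_k=4^{k-L}/2$, or no level with the remaining probability. If the path has a segment on the chosen level, stop at a uniform point of that segment. Otherwise stop at the end of the path. The decoder returns the law of the stopping point.

Parametrize the edge into a word $w$ of length $k$ by $[0,1]$. It carries density $\tau_ka_w^2$. The mass beyond any of its points is $a_w^2$ times a number in $[0,1]$ that does not depend on the latent vector. As the latent vector moves at unit speed, the flux through that point is therefore at most $2|a_w\dot a_w|$. The kinetic energy is at most $\sum_k4(15\ell_k)^2\tau_k^{-1}\sum_{|w|=k}\dot a_w^2$, and overlapping segments can only lower it. By \eqref{eq:bb},
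\[
\Lip(\Dec)^2\le C\sum_k\frac{\ell_k^2}{\tau_ks_k^2}\le CL^2\max_k\frac{\ell_k^2}{\ell_L^2}\big(1+d(\ell_k)\big).
\]

At the latent vector $\Enc\mu$ we have $a_w^2=p_w(\mu)$, so the path can be taken to be the one generated from $x$. On the event \eqref{eq:good}, a stop on level $k$ lies within $10\ell_k$ of $x$, and the end of the path lies within $5\ell_L$. The squared error is therefore at most $C(\sum_k\tau_k\ell_k^2+\ell_L^2+Le^{-4L})\le CL\ell_L^2$. This proves (ii). \qed

\subsection{Proofs of Corollary~\ref{cor:main} and Theorem~\ref{thm:operator}}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The condition $\sigma_j=O(j^{-\alpha})$ is equivalent to $d(\eps)=O(\eps^{-1/\alpha})$. Parts (a) and (b) therefore follow from Theorem~\ref{thm:process}(i) and (iii). For (c), the lower bounds follow from (i). In (ii), the function $\ell^{1-1/(2\alpha)}$ is largest at $\ell=\tilde\eps$ if $\alpha\le1/2$, and at $\ell=1$ otherwise. For the remaining bound, take $\delta=\min\{1/2,\alpha^{-1/2}\}$ in (iii).
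\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:operator}]
Put $\eps_1=\eps/K'$. Choose laws $\mu_i\in\Kcal_\sigma$ whose codes form a maximal $(\eps_1/K)$-separated subset of the bounded set $\Enc(\Kcal_\sigma)$. By \eqref{eq:coarse}, the map $\Enc\mu_i\mapsto\Enc'\Gcal(\mu_i)$ is $3K$-Lipschitz. Kirszbraun's theorem extends it to a $3K$-Lipschitz map $\Phi_0$ on the whole latent space.

Every $\mu\in\Kcal_\sigma$ has an index $i$ with $\|\Enc\mu-\Enc\mu_i\|\le\eps_1/K$, and then $W_2(\mu,\mu_i)\le3\eps_1$. Hence $\|\Phi_0\Enc\mu-\Enc'\Gcal(\mu)\|\le6\eps_1$.

Mollify $\Phi_0$, interpolate it on a fine regular triangulation of a box containing $\Enc(\Kcal_\sigma)$, and precompose with the projection onto that box. The result $\Phi$ is $4K$-Lipschitz and within $\eps_1$ of $\Phi_0$ on the box. It is continuous with finitely many affine pieces, so it is a ReLU network \citep{arora}. Decoding gives error at most $7K'\eps_1+\eps=8\eps$. The last assertion follows from Corollary~\ref{cor:main}(a).
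\end{proof}

\end{document}
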